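# A Converse Theorem for Asynchronous Linear Iterations: Reordering and Block-Diagonal Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an iteration whose variables are split into blocks. Convergence proofs for its randomized asynchronous versions rely on a Euclidean metric in which the blocks are orthogonal. We prove a converse for schedules that deliver every result exactly once, but possibly out of order. For a linear iteration whose private memory, if any, is stable, some bounded reordering causes exponential growth if and only if $\nu>1$, where $\nu$ is the infimum of the operator norm over block-diagonal metrics. Without private memory, and for blocks of bounded dimension, a reordering window polynomial in $1/\varepsilon$ produces the growth factor $(1-\varepsilon)\nu$, whatever the number of blocks. For arbitrary maps, a uniform residual bound under reorderings of all blocks is equivalent to the existence of an additive Lyapunov function. These results separate two distributed primal-dual algorithms that coincide in synchronous operation.**

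***Index Terms*—Asynchronous iterations, Distributed optimization, Primal-Dual algorithm, Joint spectral radius.**

## I. Introduction

Consider a network running the iteration $x^{k+1}=\mathsf Tx^k$ on a product $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_J$ of Euclidean spaces. Bianchi, Hachem and Iutzeler [1], [2] make such an iteration asynchronous in two steps. They first find a *block-diagonal metric*, that is, a norm
$$\|x\|_W^2=\sum_jx_j^\top W_jx_j,\qquad W_j\succ0,$$
in which $\mathsf T$ is *averaged*: $\mathsf T+\eta(\mathsf T-I)$ is nonexpansive for some $\eta>0$. They then update only an i.i.d. random selection of blocks. In the resulting Distributed Asynchronous Primal Dual algorithm (DAPD), the agents exchange dual variables, which the synchronous version does not require. We ask whether such a metric is only a proof device, or whether asynchronism forces it to exist.

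When outdated values may be reused freely, the answer is classical. A linear iteration $A$ with scalar blocks converges to zero for all bounded delays if and only if the matrix $(|A_{ij}|)$ has spectral radius below one [3]. This means that $A$ contracts a weighted maximum norm. The nonlinear counterpart is the nested box condition [4], which has a converse on finite domains [5]. These conditions are too restrictive for most primal-dual methods.

In the Euclidean theory, a block-diagonal metric is known to be sufficient for random activations [6], [7] and for several models with delays [8], [9]. To our knowledge, no converse was available. We prove one for *reorderings*, in which no result is lost or duplicated. For a linear map $A$, set
$$\nu(A)=\inf\{\|A\|_W:\ W\text{ block-diagonal},\ W\succ0\}.\tag{1}$$
This number can be computed by bisection and semidefinite programming. Our results are the following.

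i) For an arbitrary map, a uniform residual bound holds under reorderings of all blocks if and only if there is an additive Lyapunov function. The bound then holds for a class of random schedules containing that of [1] (Theorem 1).

ii) A linear iteration with stable private memory grows exponentially under some bounded reordering if and only if $\nu(A)>1$ (Theorem 2).

iii) Without private memory, the worst growth factor for a window $M$ tends to $\nu(A)$ at a polynomial rate. This rate depends on the block dimension but not on the number of blocks (Theorem 3).

Necessity is proved for reorderings. We do not claim that i.i.d. activations alone force a metric.

The closest earlier results come from robust control, where scaled norm conditions are necessary for stability against *all* time-varying $\ell^2$ contractions [10], [11]. Here the perturbations may only permute values within a bounded window. The approximation of unitary operators by finite permutations is known qualitatively in representation theory [12]. Our size-independent bound adapts the error-absorption argument used in proofs of Grothendieck's inequality (see [13]). For comparison, the general bounds relating a joint spectral radius to a quadratic norm lose a dimension-dependent factor [14].

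Section II sets out the model, and Section III treats arbitrary maps. Section IV proves the linear converse, and Section V bounds the window. Section VI returns to the two algorithms of [1].

## II. Asynchronous Fixed Point Problem

Each iterate $x^t$, $t\ge0$, produces a *result* $y^t=\mathsf Tx^t$. Deterministic initial results $y^{-M},\dots,y^{-1}$ are given. A *schedule* specifies which result each block reads:
$$x_j^k=y_j^{s_j(k)},\qquad -M\le s_j(k)<k.\tag{2}$$
Let $c_j(t)$ be the number of times $k$ with $s_j(k)=t$.

**Definition 1.** A schedule adapted to a filtration $(\mathcal F_k)$ is *fair* if, for all $j$, we have $\mathbb E[c_j(t)\mid\mathcal F_t]=1$ for $t\ge0$ and $\mathbb Ec_j(t)<\infty$ for $t<0$. A *reordering* is a deterministic schedule with $c_j(t)=1$ for $t\ge0$ and $c_j(t)\le1$ for $t<0$. It is *bounded* if $\sup_{j,k}(k-s_j(k))<\infty$.

The i.i.d. activations of [1] are fair. Indeed, a result of block $j$ is retained with probability $p_j$, and it then stays in place for $1/p_j$ steps on average. Reorderings are fair as well. We call a result *pending* if it has been produced and is still to be read.

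In a message-passing algorithm, the blocks are the links, and the internal variables of the agents are never reordered. We gather these variables in an extra block $\mathcal H_0$, the *private memory*, and impose $s_0(k)=k-1$. This block is present only in Sections IV and VI.

Our unstable schedules use *frames* of $M$ consecutive steps. During a frame, each block $j\ge1$ reads the $M$ results of the preceding frame, in an order given by a permutation matrix $P_j$. Any sequence of tuples $P=(P_j)_j$ defines a reordering with delays below $2M$.

## III. Additive Lyapunov Functions

We write $|\cdot|$ for Euclidean and Frobenius norms.

**Theorem 1.** *Let $\mathsf T:\mathcal H\to\mathcal H$ be any map with a fixed point $x^\star$. Let $\kappa>0$ and $e_j(v)=\kappa|v-x_j^\star|^2$. The following are equivalent.*

*a) There are functions $0\le V_j\le e_j$ such that $V(x)=\sum_jV_j(x_j)$ satisfies*
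$$V(\mathsf Tx)+|x-\mathsf Tx|^2\le V(x)\quad\text{for all }x.\tag{3}$$

*b) For every fair schedule and all initial results,*
$$\sum_{k\ge0}\mathbb E|x^k-\mathsf Tx^k|^2\le\sum_j\sum_{t<0}\mathbb Ec_j(t)\,e_j(y_j^t).\tag{4}$$

*c) Inequality (4) holds for every bounded reordering and all initial results.*

*Proof:* Assume a). Each $x^k$ takes finitely many values, so there is no measurability or integrability issue. By (2),
$$\sum_{k<K}V(x^k)\le\sum_j\sum_{t<K}c_j(t)V_j(y_j^t).$$
By fairness, the terms with a given $t\ge0$ have total expectation $\mathbb EV(\mathsf Tx^t)$. Applying (3) and cancelling gives b). Clearly b) implies c).

Assume c). The product of the intervals $[0,e_j(v)]$ is compact, so it suffices to satisfy (3) on each finite set of points. Suppose that this fails for some finite set. By the minimax theorem, there are weights $\mu(x)\ge0$ on this set with
$$\sum_x\mu(x)|x-\mathsf Tx|^2>\sum_{j,v}e_j(v)\big(\mu\{x:x_j=v\}-\mu\{x:(\mathsf Tx)_j=v\}\big)_+.\tag{5}$$
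Since the inequality is strict, the weights can be taken rational, hence integer. They define a finite list of points.

Let the iterates run $K$ times through this list. The first pass reads initial results only. Each later pass reads results of the preceding pass whenever the required value is available, and fresh initial results otherwise. Afterwards, the unread results with $t\ge0$ are read oldest first. This is a bounded reordering.

Each pass adds the left side of (5) to the left side of (4). Each pass after the first adds the right side of (5) to the right side of (4). For large $K$, this contradicts c). ∎

The last argument is the linear programming duality used for structural boundedness of Petri nets [15]. An averaged operator satisfies (3) with quadratic $V_j$. We next show that quadratic functions give the exact stability threshold for linear maps.

## IV. The Converse for Linear Iterations

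### A. Preliminaries

We use three known facts.

**F1.** The joint spectral radius of a finite family of matrices is $\lim_n\max\|F_n\cdots F_1\|^{1/n}$. It is unchanged if the family is replaced by its absolutely convex hull. If it exceeds one, some finite product has spectral radius above one [16].

**F2.** A doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem).

**F3.** Let $w_q(M)$ be the expected squared quadratic Wasserstein distance between $\mathcal N(0,I_q)$ and the empirical law of $M$ independent samples from it. Then
$$w_q(M)=O_q\big(M^{-2/\max(q,5)}\big),\qquad w_1(M)=O\big(M^{-1}\log\log M\big),$$
by [17] and [18] respectively. By the triangle inequality, two such samples can be matched by a permutation with expected total squared error at most $4Mw_q(M)$, even if they depend on each other.

A *product subspace* is a product of subspaces of the blocks. We call $A$ *irreducible* if its only invariant product subspaces are $\{0\}$ and $\mathcal H$. For a matrix $X$, we write $X_j$ for its $j$-th block row.

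**Lemma 1.** *Let $\nu=\nu(A)$.*

*i) There is $Y\succeq0$, $Y\ne0$, such that $(A^\top YA)_{jj}\succeq\nu^2Y_{jj}$ for all $j$.*

*ii) If $A$ is irreducible, the infimum (1) is attained.*

*iii) If $U$ is an invariant product subspace, then $\nu$ is at most the larger of its values for the maps induced on $U$ and on $\mathcal H/U$.*

*Proof:* i) Inverting $W$ shows that $\nu(A^\top)=\nu$. Hence the convex cone
$$\{\nu^2W-AWA^\top:\ W\succeq0\text{ block-diagonal}\}$$
contains no positive definite matrix. Separation gives $Y\succeq0$, $Y\neq0$, with $\operatorname{tr}Y(\nu^2W-AWA^\top)\le0$ for all such $W$. This is the claim.

ii) Normalize a minimizing sequence to have trace one. A limit point $W\succeq0$ satisfies $A^\top WA\preceq\nu^2W$. Its kernel is a proper invariant product subspace, so $W\succ0$.

iii) In coordinates adapted to $U$ inside each block, $A$ is block triangular. Rescaling $U$ makes the off-diagonal part arbitrarily small. ∎

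### B. The threshold

Let $\mathcal H=\mathcal H_0\times\dots\times\mathcal H_J$, where $\mathcal H_0$ is the private memory and may be $\{0\}$. It counts as one block in (1).

**Assumption 1.** The spectral radius of $A_{00}$ is less than one.

In other words, the memory decays when all incoming messages are zero. We say that a trajectory *grows exponentially* if $\limsup_k|x^k|^{1/k}>1$.

**Theorem 2.** *Let $\mathsf T=A$ be linear and let Assumption 1 hold.*

*i) If $\nu(A)\le1$, no trajectory grows exponentially under any reordering.*

*ii) If $\nu(A)>1$, there is a bounded periodic reordering of blocks $1,\dots,J$ under which the trajectory grows exponentially for almost all initial data.*

*Proof:* i) Let $r>1$ and choose $W$ with $\|A\|_W\le r$. Let $\mathcal E_k$ be the sum of the squared $W$-norms of the pending results before step $k$. Then $\|x^k\|_W^2\le\mathcal E_k$ and
$$\mathcal E_{k+1}=\mathcal E_k-\|x^k\|_W^2+\|Ax^k\|_W^2\le r^2\mathcal E_k.\tag{6}$$
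Since $r>1$ is arbitrary, i) follows.

ii) We construct an approximate eigenvector from Gaussian samples, and then turn it into true growth.

*Step 1: normalization.* Assumption 1 passes to invariant product subspaces and their quotients, and growth in either implies growth for $A$. By Lemma 1 iii), we may therefore assume that $A$ is irreducible.

Let $A_\gamma$ be $A$ with block rows $1,\dots,J$ divided by $\gamma$. It is irreducible too. The function $\gamma\mapsto\nu(A_\gamma)$ is continuous, because $\nu(A_{\gamma'})\le\max(1,\gamma/\gamma')\nu(A_\gamma)$. By Lemma 1 iii) and Assumption 1, the limit $A_\infty$ is a contraction in some block-diagonal metric. Hence $\nu(A_\gamma)=1$ for some $\gamma>1$.

By Lemma 1 ii), we can choose coordinates in each block so that $\|A_\gamma\|\le1$. Lemma 1 i), applied to $A_\gamma^\top$, gives $C\succeq0$, $C\ne0$, with
$$(A_\gamma CA_\gamma^\top)_{jj}=C_{jj},\qquad j=0,\dots,J.\tag{7}$$
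Equality holds here because $\operatorname{tr}A_\gamma CA_\gamma^\top\le\operatorname{tr}C$. Moreover $\sum_{j\ge1}\operatorname{tr}C_{jj}>0$, since otherwise $C_{00}=A_{00}C_{00}A_{00}^\top$, which forces $C=0$.

Between frames, the state is $(z,X)$, where $z$ is the memory and the $M$ columns of $X$ are the pending messages. Let $\mathsf G(z,X)$ be the final memory and the new messages obtained by reading these columns in order. Summing $|A_\gamma x|^2\le|x|^2$ over a frame gives $\|\mathsf G\|\le\gamma$. Put $\Pi_P(z,X)=(z,(X_jP_j)_j)$. By F1, it suffices to show that $\{\Pi_P\mathsf G\}_P$ has joint spectral radius $r>1$ for some $M$.

*Step 2: an approximate eigenvector.* Let $R=C^{1/2}$. By (7) for $j=0$, there is an orthogonal matrix $O$ with $(AR)_0=R_0O$. Take $M=\ell^2$ and divide the frame into $\ell$ segments of length $\ell$. For independent standard Gaussian vectors $g_1,\dots,g_\ell$, define the ideal iterate at position $i$ of segment $s$ by
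$$\tilde x^{s,i}=RO^ig_s\sim\mathcal N(0,C).$$
Let $X$ collect the message parts of these vectors. Constants below do not depend on $\ell$.

The ideal memory obeys the true recursion inside each segment. At each segment start, it makes a jump with bounded second moment. By Assumption 1, $\mathsf G(0,X)$ therefore differs from the pair consisting of zero memory and the ideal output messages by an expected squared error $O(\ell)$.

Fix a position $i$ and a block $j\ge1$. By (7), the vectors $(\tilde x_j^{s,i})_s$ and $(\gamma^{-1}(A\tilde x^{s,i})_j)_s$ are two samples of size $\ell$ from the same Gaussian law. Match them using F3. Over all $i$ and $j$, the expected squared error is $O(\ell^{2-2\beta})$ for some $\beta\in(0,1/2)$.

The segments are independent, so Chebyshev's inequality shows that $|X|^2$ is at least a constant times $\ell^2$ with probability tending to one. Centering the rows of $X$ changes it by an expected squared norm $O(\ell)$. Thus, for large $\ell$, there are permutations $P$ and a state $\xi=(0,X)\ne0$ with $X\mathbf1=0$ such that
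$$|\gamma^{-1}\Pi_P\mathsf G\xi-\xi|=O(\ell^{-\beta})|\xi|.\tag{8}$$

*Step 3: true growth.* Let $Q_j$ be the orthogonal projector onto the row space of $X_j$, and put $E(z,X')=(0,(X'_jQ_j)_j)$. This orthogonal projector fixes $\xi$, and its rank is at most $(\dim\mathcal H)^2$.

The matrices $K_j^\pm=(\mathbf1\mathbf1^\top\pm Q_j)/M$ are doubly stochastic, and
$$E=\tfrac M2\,(\Pi_{K^+}-\Pi_{K^-}).$$
By F2, $E/M$ lies in the absolutely convex hull of the group $\{\Pi_P\}_P$. Hence the operator $B=E(\gamma^{-1}\Pi_P\mathsf G)^n$ has spectral radius at most $M(r/\gamma)^n$.

Take $n=\lceil\log^2M\rceil$. On the range of $E$, the operator $B$ has norm at most one, and (8) gives $|B\xi-\xi|=o(|\xi|)$. This range has bounded dimension. By compactness, $B$ has spectral radius at least $1/2$ for large $\ell$. Consequently $r^n\ge\gamma^n/(2M)>1$.

By F1, some periodic sequence of frames has an exponentially growing trajectory. The initial data without such growth form a proper subspace. ∎

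**Corollary 1.** *Let $A$ be irreducible and let Assumption 1 hold. All trajectories are bounded under every bounded reordering if and only if $A$ is nonexpansive in a block-diagonal metric. Without private memory, $A$ is averaged in such a metric if and only if $A+\eta(A-I)$ has this boundedness property for some $\eta>0$.*

*Proof:* Use Theorem 2 and Lemma 1 ii) for necessity, and (6) with $r=1$ for sufficiency. The map $A+\eta(A-I)$ is also irreducible. ∎

## V. A Window Independent of the Network Size

The frame length in Theorem 2 depends on $A$. We now remove this dependence when there is no private memory. Let all blocks have dimension at most $q$. A frame acts on the matrix of pending results by
$$F_P(X)=A\,(X_jP_j)_j.$$
Let $r_M(A)$ be the joint spectral radius of these maps. It is the worst growth factor per frame of length $M$.

**Theorem 3.** *For every $M\ge2$, every number of blocks of dimension at most $q$, and every linear $A$,*
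$$\Big(1-46\sqrt{w_q(M)}\,\log(8qM)\Big)\,\nu(A)\le r_M(A)\le\nu(A).\tag{9}$$

For scalar blocks, the relative error is $O(M^{-1/2}\log^2M)$. The upper bound holds because blockwise permutations preserve $\operatorname{tr}X^\top WX$ for every block-diagonal $W$. For the lower bound, we may assume that $\nu=\nu(A)>0$.

### A. Covariance chains

Take $Y$ from Lemma 1 and let $R=Y^{1/2}$. Define
$$\Psi(C)=\sum_j(\operatorname{tr}Y_{jj}C_{jj})^{1/2},\qquad\Phi(X)=\Psi(XX^\top)=\sum_j|R_j^\top X_j|.$$
Then $\Phi$ is a seminorm. A *chain from $X$* is a sequence $C^1,\dots,C^n\succeq0$ such that, for all $j$ and $t<n$,
$$C^1_{jj}\preceq X_jX_j^\top,\qquad C^{t+1}_{jj}\preceq(AC^tA^\top)_{jj}.\tag{10}$$
Let $v_n(X)$ be the maximum of $\Psi(AC^nA^\top)$ over chains. Adding positive semidefinite block-diagonal matrices to $C^1,C^2,\dots$ in turn shows that some optimal chain has equalities in (10).

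**Lemma 2.** *We have $v_n(X)\ge\nu^n\Phi(X)/\sqrt q$.*

*Proof:* Let $\Phi_*(Z)=\sum_j\|R_j^\top Z_j\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Then $\Phi\le\Phi_*\le\sqrt q\,\Phi$.

Put $S=A^\top R$, so that $S_jS_j^\top\succeq\nu^2R_jR_j^\top$. Given $Z$, choose contractions $O_j$ with $\operatorname{tr}(S_j^\top Z_jO_j)=\|S_j^\top Z_j\|_*$, and set $Z'_j=Z_jO_j$. Then $Z'_jZ_j'^\top\preceq Z_jZ_j^\top$, and
$$\Phi_*(AZ')\ge\operatorname{tr}(R^\top AZ')=\sum_j\|S_j^\top Z_j\|_*\ge\nu\,\Phi_*(Z).$$
Starting from $X$, apply $Z\mapsto AZ'$ a total of $n$ times. The successive matrices $Z'Z'^\top$ form the required chain. ∎

### B. From chains to permutations

Let $\Gamma$ be a $q\times M$ matrix with independent $\mathcal N(0,1/(M-1))$ entries, whose rows are then centered. Thus $\mathbb E\Gamma\Gamma^\top=I$. Put $\delta^2=8w_q(M)$.

Apply F3 to two independent copies of $\Gamma$, and fix a suitable value of one of them. This gives a deterministic $\Theta$ with
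$$\Theta\mathbf1=0,\qquad\mathbb E\min_P|\Theta P-\Gamma|^2\le\delta^2,\qquad|\Theta|\le\sqrt q+\delta.\tag{11}$$
Any two copies of $\Gamma$, independent or not, can therefore be matched with mean squared error at most $4\delta^2$. For a smaller block, we use only the first rows of $\Theta$ and $\Gamma$.

**Lemma 3.** *If $X\mathbf1=0$ and $1\le n\le1/(8\delta)$, some product $F$ of $n$ frame maps satisfies $\Phi(FX)\ge v_n(X)/(8\sqrt q\,M)$.*

*Proof:* Take an optimal chain with equalities in (10). Write $v=v_n(X)$ and $B_j^t=(C^t_{jj})^{1/2}$. Let $\Xi$ be constructed like $\Gamma$, but with $\dim\mathcal H$ rows. Define ideal inputs and outputs by
$$I^t=(C^t)^{1/2}\Xi,\qquad Z^t=AI^t,\qquad Z_j^0=B_j^1\Theta.$$
By polar decomposition, $I_j^t$ equals $B_j^t$ times a copy of $\Gamma$. The same holds for $Z_j^{t-1}$ when $t\ge2$. By (11), there are random permutations $P_j^t$ whose errors $E_j^t=Z_j^{t-1}P_j^t-I_j^t$ satisfy
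$$\mathbb E\,E_j^t(E_j^t)^\top\preceq4\delta^2C^t_{jj}.\tag{12}$$
With $F_t=F_{P^t}$, we have $F_tZ^{t-1}=Z^t+AE^t$. Hence
$$F_n\cdots F_1Z^0=Z^n+\sum_{t=1}^nF_n\cdots F_{t+1}AE^t.\tag{13}$$

The key point is that each error term itself comes from a chain. Fix $t$ and keep $C^1,\dots,C^{t-1}$. Continue with the second moment matrix of $E^t/(2\delta)$, and then with those of the permuted inputs that this error generates in later frames. At time $t$, (10) follows from (12). At later times it holds with equality, because permuting the columns of a block preserves its Gram matrix. The definition of $v$ and Jensen's inequality give
$$\mathbb E\,\Phi(F_n\cdots F_{t+1}AE^t)\le2\delta v.$$

A centered Gaussian vector satisfies $\mathbb E|g|^4\le3(\mathbb E|g|^2)^2$, so Hölder's inequality gives $\mathbb E|g|\ge\frac12(\mathbb E|g|^2)^{1/2}$. Thus $\mathbb E\Phi(Z^n)\ge v/2$. By (13), some realization satisfies
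$$\Phi(F_n\cdots F_1Z^0)\ge(\tfrac12-2n\delta)v\ge v/4.$$

It remains to replace $Z^0$ by $X$. Let $O_j=X_j^\top(B_j^1)^+\Theta$, where $+$ denotes the pseudo-inverse. Then $X_jO_j=Z_j^0$. The row and column sums of $O_j$ vanish, and its entries have modulus at most $|\Theta|\le2\sqrt q$. Hence
$$K_j=\frac1M\Big(\mathbf1\mathbf1^\top+\frac{O_j}{2\sqrt q}\Big)$$
is doubly stochastic, and $X_jK_j=Z_j^0/(2\sqrt q\,M)$. By F2, $Z^0/(2\sqrt q\,M)$ is a convex combination of blockwise permutations of $X$. Since $\Phi$ is convex, one of them gives the announced bound. We absorb that permutation into $F_1$. ∎

*Proof of Theorem 3:* The lower bound is trivial if $\delta>1/8$. Otherwise take $n=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$.

Since $Y\neq0$, there is an $X$ with $X\mathbf1=0$ and $\Phi(X)>0$. Frame maps preserve the condition $X\mathbf1=0$. Lemmas 2 and 3 can therefore be applied repeatedly, and each application multiplies $\Phi$ by at least $\nu^n/(8qM)$. Thus
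$$r_M(A)\ge\nu\,(8qM)^{-1/n}\ge\nu\,\big(1-16\delta\log(8qM)\big),$$
and $16\sqrt8<46$. ∎

**Remark 1.** If the left side of (9) exceeds one, divergence occurs even when all initial results are equal.

To see this, let $U$ be the product of the projections of $\operatorname{ran}(I-A)$ onto the blocks. Let $\mathcal U$ be the space of matrices with columns in $U$ and zero row sums. It is invariant under frame maps. If $\Phi$ vanished on $\mathcal U$, we would have $R^\top(I-A)=0$ and hence $A^\top YA=Y$, which is impossible as $\nu>1$. So the proof above and F1 give a periodic reordering with exponential growth on $\mathcal U$.

Now let all initial results equal $x$ and perform one step. The pending matrix is $x\mathbf1^\top-(x-Ax)e_M^\top$. Differences of blockwise permutations of such matrices span $\mathcal U$, so one of these permuted matrices grows exponentially.

### C. Short windows

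**Proposition 1.** *For scalar blocks, $r_2(A)\ge\nu(A)/K_G$, where $K_G<1.783$ is Grothendieck's constant. On the other hand, there is $c>0$ such that, for each $M$, some $A$ with scalar blocks satisfies $r_M(A)<(1-c/M)\nu(A)$.*

*Proof:* For a real matrix $B$, let
$$g_d(B)=\max\Big\{\sum_i\Big|\sum_jB_{ij}u_j\Big|:\ u_j\in\mathbb R^d,\ |u_j|\le1\Big\}.$$
Grothendieck's inequality states that $g_d\le K_Gg_1$ for all $d$ [13].

Take $X=(x,-x)$ and $B_{ij}=Y_{ii}^{1/2}A_{ij}|X_j|$. Then $v_1(X)=\sup_dg_d(B)$. Swapping the two results of a block changes their signs, so $\max_P\Phi(F_PX)=g_1(B)$. By Lemma 2, this is at least $\nu\Phi(X)/K_G$. Iterating proves the first claim.

By [19], there is $c'>0$ such that, for each $M$, some $B\ne0$ and $d$ satisfy $g_d(B)\ge(1+c'/M)g_M(B)$. Define $A(x',x'')=(Bx'',\mathbf1\mathbf1^\top x')$. Two frames multiply each of $\sum_i|X'_i|$ and $\max_j|X''_j|$ by at most $g_M(B)$. Hence $r_M(A)^2\le g_M(B)$.

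Now allow rows in $\mathbb R^d$, and orthogonal maps in place of permutations. The growth factor is still at most $\nu(A)$. Start from optimal unit vectors $u_j$, apply $B$, align the outputs, sum them, and rotate the sums back to the directions $u_j$. These two steps multiply the $u_j$ by $g_d(B)$. So $\nu(A)^2\ge g_d(B)$, which proves the second claim. ∎

For scalar blocks, the window needed for relative accuracy $\varepsilon$ thus lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$, up to constant and logarithmic factors.

## VI. Application to Distributed Primal-Dual Algorithms

As in [1], let $N\ge2$ agents on a connected graph minimize $\sum_n(f_n+g_n)$. Each $f_n$ is convex with an $L$-Lipschitz gradient, and each $g_n$ is proper, closed and convex. We assume that a minimizer exists, that $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\ne\emptyset$, and that the steps $\rho,\tau>0$ satisfy $\tau^{-1}-\rho^{-1}>L/2$.

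All agents are active at each step, and each directed link reorders its own messages. Let $d_n$ be the degree of $n$, and let $a_{mn}$ be the message from $m$ that $n$ currently reads.

A neighbor's variables enter DAPD only through $w_{nm}=x_n+\rho\lambda_{\{n,m\}}(n)$. In these variables, the algorithm reads
$$\begin{aligned}x_n^+&=\operatorname{prox}_{\tau g_n/d_n}\Big(\big(1-\tfrac\tau\rho\big)x_n-\tfrac\tau{d_n}\nabla f_n(x_n)+\tfrac\tau{\rho d_n}\sum_{m\sim n}a_{mn}\Big),\\ w_{nm}^+&=x_n^++\tfrac12(w_{nm}-a_{mn}),\end{aligned}\tag{14}$$
and $w_{nm}^+$ is sent to $m$. We follow [2] for the sign of the neighbor's multiplier, which is misprinted in [1].

In the Distributed ADMM+ of [1], only $x_n^+$ is sent. The two algorithms produce the same iterates when they run synchronously from antisymmetric multipliers.

**Theorem 4.** *Under the assumptions of this section:*

*i) For every bounded reordering of the links, all estimates $x_n^k$ of DAPD converge to a common minimizer.*

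*ii) Take two agents with $g_1=g_2=f_2=0$ and $f_1(x)=hx^2/2$ on $\mathbb R$, where $0<h\le L$. For every admissible $(\rho,\tau)$, some bounded periodic reordering of the links makes Distributed ADMM+ grow exponentially, from suitable initial data with antisymmetric multipliers.*

*Proof:* i) We use a passivity argument, as for wave variables in control [20]. At a fixed point of (14) with $a=w$, all $x_n$ equal some $x$, we have $w_{nm}+w_{mn}=2x$, and
$$\rho^{-1}\sum_{m\sim n}(w_{mn}-x)\in\nabla f_n(x)+\partial g_n(x).$$
Summing over $n$ shows that $x$ is a minimizer. Conversely, the qualification condition gives subgradients summing to zero at a minimizer. By connectivity they are the divergence of an antisymmetric flow, so a fixed point exists.

Measure all variables from a fixed point. Put $\sigma_n=2d_n(\rho/\tau-1)>\rho L$ and $b_{nm}=2x_n^+-a_{mn}$. Cocoercivity bounds the inner product of $x_n^+$ with the gradient difference from below by $-\frac L4|x_n^+-x_n|^2$. Together with the monotonicity of $\partial g_n$, this gives
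$$\sigma_n|x_n^+|^2+\sum_m|b_{nm}|^2\le\sigma_n|x_n|^2+\sum_m|a_{mn}|^2-(\sigma_n-\rho L)|x_n^+-x_n|^2.$$
Since $w^+=(w+b)/2$, we also have $2|w^+|^2=|w|^2+|b|^2-2|w^+-w|^2$. Hence the energy
$$\sum_n\sigma_n|x_n|^2+|w|^2+\sum_{a\text{ pending}}|a|^2$$
is nonincreasing, and the increments of $x$ and $w$ tend to zero.

Delays are bounded, so each pending message approaches the current value of the corresponding $w_{nm}$. Every cluster point is therefore a fixed point. The energy measured from such a point tends to zero along a subsequence, hence along the whole sequence.

ii) Put $\theta=\tau/\rho$, $h_1=h$ and $h_2=0$. The updates are
$$x_n^+=(1-\theta-\tau h_n)x_n+\theta a_{mn}-\tau\lambda_n,\qquad\lambda_n^+=\lambda_n+\frac{x_n-a_{mn}}{2\rho}.$$
The memory of agent $n$ has characteristic polynomial
$$\chi_n(z)=(z-1)^2+\tau h_n(z-1)+\theta(z-\tfrac12).$$
The step condition gives $\tau h_n<2(1-\theta)$. Hence $\chi_n(\pm1)>0$ and $|\chi_n(0)|<1$, so Assumption 1 holds. The transfer function from $a_{mn}$ to $x_n$ is $G_n(z)=\theta(z-\frac12)/\chi_n(z)$.

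Suppose that $\nu(A)\le1$. For $r>1$, choose a block-diagonal metric with $\|A\|_W\le r$, and let $\omega_n$ be the weight of the message sent by $n$. Apply this norm bound to the complex steady state of agent $n$ for the input $z^k$, with $|z|=r$ and all other variables zero. The memory terms cancel and leave $\omega_n|G_n(z)|^2\le\omega_m$. Multiplying the two inequalities and letting $r\to1$ gives
$$|G_1(z_1)|\,|G_2(z_2)|\le1\qquad\text{whenever }|z_1|=|z_2|=1.$$
But $G_1(1)=1$ and $1/G_2(e^{i\varphi})=1-2\varphi^2/\theta+O(\varphi^3)$, which contradicts this for small $\varphi\neq0$. So $\nu(A)>1$, and Theorem 2 applies.

Finally, the state with $x_1=x_2=1$, $\lambda_1=-h$, $\lambda_2=0$ and all messages equal to $1$ is stationary. Adding a multiple of it to a growing trajectory makes $\lambda_1+\lambda_2=0$ initially. ∎

## VII. Conclusion

For linear iterations with stable private memory, block-diagonal Euclidean metrics give the exact threshold for exponential growth under reordering, as weighted maximum norms do under arbitrary delays. Without private memory and for bounded block dimension, windows independent of the network size already approach this threshold. The sharp dependence on the window remains open, as does the exact class of operators that converge under all i.i.d. activations.
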